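\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Bias Reduction of Any Order for the Stochastic Accelerated\\ Primal Dual Algorithm at Accelerated Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary bias of the stochastic accelerated primal dual (SAPD) algorithm on strongly convex strongly concave saddle point problems with condition number $\kappa$. Can, G\"urb\"uzbalaban and Aybat expanded this bias to first order as the momentum parameter $\theta$ tends to $1$, and cancelled the first term by Richardson--Romberg extrapolation in $\theta$. We prove a non-asymptotic expansion of every order that holds up to the accelerated choice $1-\theta\asymp1/\kappa$, with constants independent of $\kappa$ and of the dimension. We then determine the worst-case bias of extrapolation. For a fixed noise level and fixed bounds on the higher derivatives, the best combination of $m$ runs with comparable values of $1-\theta$ has bias of order $(1-\theta)\min\{1,\kappa^2(1-\theta)\}^{m-1}$. Extrapolation in $\theta$ therefore gains only a constant factor once SAPD is accelerated. In contrast, $m$ runs with a common $\theta$ and different batch sizes achieve bias of order $(1-\theta)^m$ uniformly in $\kappa$, and this order is optimal.
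\end{abstract}

\section{Introduction}
Robust learning, learning under constraints and two-player games all lead to saddle point (SP) problems
\begin{equation}\label{eq:sp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}f(x,y)
\end{equation}
whose gradients are estimated from samples. We consider the case where $f$ is smooth and strongly convex strongly concave (SCSC), with condition number $\kappa$. The stochastic accelerated primal dual (SAPD) method \cite{ZAG} reduces the effect of its initialization by a constant factor in $\cO(\kappa)$ iterations. Stochastic gradient descent ascent (SGDA) needs order $\kappa^2$ iterations.

With constant stepsizes, the mean of the iterates converges to a point that is in general not the saddle point. Can, G\"urb\"uzbalaban and Aybat \cite{CGA} showed that for SAPD this bias is $(1-\theta)\beta+\cO((1-\theta)^{3/2})$ as the momentum parameter $\theta$ tends to $1$. Following the approach of \cite{DDB} to stochastic gradient descent (SGD), they combined two values of $\theta$ to cancel the first term. Their remainder has an unspecified dependence on $\kappa$, and their parameter range forces $1-\theta=\cO(\kappa^{-2})$ in general. The theorem thus leaves out the regime in which SAPD is faster than SGDA.

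Later work has refined such expansions in the stepsize $\gamma$ for other algorithms. The remainder is $\cO(\gamma^2)$ for smooth stochastic approximation on compact sets \cite{AG}, and $\cO(\gamma^{5/2})$ after two terms for SGD \cite{LLRW}. Linear recursions admit expansions of every order \cite{HCX}. Finite-time bounds for extrapolated SGD are given in \cite{She}. For variational inequalities, \cite{VGCX} gives a first-order expansion for SGDA at non-accelerated stepsizes. For finite sums, \cite{EVV} obtains bias $\cO(\gamma^3)$ by adding random reshuffling, at stepsizes that shrink with the number of summands. For SAPD itself, \cite{LAG} proves tail bounds and computes the limiting covariance on quadratic problems, where there is no bias. We know of no bias expansion for an accelerated primal-dual method that is uniform in $\kappa$.

\textbf{Contributions.} Let $h=(1-\theta)/\theta$. In this summary the noise level and the bounds on the higher derivatives are fixed. The theorems give the dependence on both.
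\begin{itemize}
\item In Proposition~\ref{prop:mom} and Theorem~\ref{thm:inv}, we prove moment bounds and convergence to a unique invariant measure for stepsizes up to $h=1/(8\kappa)$. The noise may depend on the iterate and need not have a density.
\item In Theorem~\ref{thm:main}, our main result, we expand the bias to every order on this range, with constants independent of $\kappa$ and of the dimension. The lowest-order case gives the expansion of \cite{CGA} with a quantitative remainder.
\item In Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, we show that the best extrapolation over $m$ comparable stepsizes has worst-case bias of order $h\min\{1,\kappa^2h\}^{m-1}$. Extrapolation over $m$ batch sizes has the optimal order $h^m$. At $h\asymp1/\kappa$ the two orders are $\kappa^{-1}$ and $\kappa^{-m}$.
\item In Theorem~\ref{thm:avg}, we bound the finite-time error of the averaged and extrapolated iterates. Extrapolation does not increase the leading variance term.
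\end{itemize}
Combining estimators with different sample sizes is the idea of the jackknife \cite{Que,SGO}; see \cite{JH,Kol} for its higher-order analysis on smooth functionals. We apply it to the batch size of a Markov chain. Expanding a stationary expectation by solving Poisson equations recursively is also a known technique \cite{TT,BDF}. Here we solve these equations for the linearized \emph{discrete} recursion and not for its continuous-time limit. This is what makes the bounds uniform in $\kappa$.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The saddle point is $z_*=(x_*,y_*)$, and $H=\nabla^{(2)}f(z_*)$. The vector $\nabla^{(3)}f_*\Sigma$ is the contraction of the third derivative at $z_*$ with the matrix $\Sigma$. Positive constants $c,C$, and those hidden in $\cO(\cdot)$ in the proofs, depend only on the parameters $s,p,m,\lambda$ introduced below. They never depend on $\kappa$, $M$, $\delta$, $h$, $b$ or the dimension.

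\section{Preliminaries and Background}
\paragraph{SAPD Algorithm.} With $g_k=\tilde\nabla_yf(x_k,y_k)$, the updates of \cite{ZAG} are
\begin{equation}\label{eq:sapd}
y_{k+1}=y_k+\sigma\big((1+\theta)g_k-\theta g_{k-1}\big),\qquad
x_{k+1}=x_k-\tau\tilde\nabla_xf(x_k,y_{k+1}),
\end{equation}
where $g_{k-1}$ is stored from the previous iteration. Let $\mu_x,\mu_y$ be the moduli of strong convexity and concavity. As in \cite{CGA}, we take
\[
\tau=h/\mu_x,\qquad\sigma=h/\mu_y,\qquad\theta=1/(1+h).
\]
In terms of the Lipschitz constants of the partial gradients, $\kappa$ is an upper bound on $\kappa_x=L_{xx}/\mu_x$, $\kappa_y=L_{yy}/\mu_y$ and $\kappa_{yx}=L_{yx}/\sqrt{\mu_x\mu_y}$. The change of variables $(x,y)\mapsto(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$ preserves these ratios and turns \eqref{eq:sapd} into the same recursion with $\mu_x=\mu_y=1$ and $\tau=\sigma=h$. We use these coordinates throughout. Fix an integer $s\ge3$ and a number $p\ge\max\{4,s\}$.

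\begin{assumption}\label{as:f}
The function $f\in\mathcal C^{s+1}$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. Each block of its Hessian has norm at most $\kappa$, and $\|\nabla^{(i+1)}f\|\le M^{i-1}$ everywhere for $2\le i\le s$.
\end{assumption}

\begin{assumption}\label{as:n}
For $\bullet\in\{x,y\}$, each estimate $\tilde\nabla_\bullet f(z)$ is the average of $b$ samples $\nabla_\bullet f(z)+e^\bullet(z,\zeta)$. Every sample uses a fresh independent copy of $\zeta$, and $\E e^\bullet(z,\zeta)=0$. Moreover, $e^\bullet(\cdot,\zeta)\in\mathcal C^{s-2}$ and
\[
\|e^\bullet(z_*,\zeta)\|\le\Lambda(\zeta),\qquad
\sup_z\|D^ie^\bullet(z,\zeta)\|\le M^i\Lambda(\zeta)\quad(1\le i\le s-2),\qquad\|\Lambda\|_p\le\delta .
\]
\end{assumption}

Since $M$ may be increased, we assume that $\nu\triangleq M\delta\ge1$. The small parameter of our analysis is
\[
\eps\triangleq\nu\sqrt{h/b}.
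\]
It compares the size $\delta\sqrt{h/b}$ of the stationary fluctuations with the length $1/M$ on which $f$ is nearly quadratic. We call $(h,b)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0<h\le\frac1{8\kappa}\qquad\text{and}\qquad\eps\le\eps_0,
\end{equation}
where $\eps_0\in(0,1]$ is a constant fixed in the appendix. Every sufficiently small $h$ is admissible. The accelerated value $h=1/(8\kappa)$ is admissible as soon as $\kappa b\ge C\nu^2$.

The parameter $\nu$ depends on the strong convexity moduli but not on $L_{xx},L_{yx},L_{yy}$. For example, let $s=3$ and $\mu_x=\mu_y=\mu$ in the original coordinates, with additive noise of size $\delta_0$ and third derivative bounded by $L_3$. Then one can take $\nu=\max\{1,L_3\delta_0/\mu^2\}$.

The setting of \cite{CGA} is the case $s=3$, $p=4$, with noise that does not depend on $z$. Their main result is as follows. Our proofs do not use it.

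\begin{theorem}[{\cite[Theorem 5]{CGA}}]\label{thm:old}
In that setting, suppose also that the noise has a continuous density and a sufficiently small variance. Then $\lim_k\E(x_k,y_k)$ exists for $\theta\in[\hat\theta,1)$, and it equals $z_*+(1-\theta)\beta+\cO((1-\theta)^{3/2})$ as $\theta\to1$ for a fixed vector $\beta$.
\end{theorem}
Here the hidden constant depends on the problem, and $\theta\ge\hat\theta$ implies $h\le\min\{(\kappa_x+4\kappa_{yx}^2)^{-1},(4\kappa_y^2)^{-1}\}$.

\paragraph{Dynamical system representation of SAPD.} The stored gradient is part of the state. As in Popov's form of the optimistic gradient method \cite{Pop}, put $u_k=\theta hg_k$ and $v_k=y_{k+1}-u_k$. Let $\xi_k=(x_k,v_k,u_k)$ and $Z(x,v,u)=(x,v+u)$, so that $Z\xi_k=(x_k,y_{k+1})$. With $y=v+u$, one iteration of \eqref{eq:sapd} is
\begin{equation}\label{eq:dyn}
x^+=x-h\tilde\nabla_xf(x,y),\qquad q=h\tilde\nabla_yf(x^+,y),\qquad v^+=v+q,\qquad u^+=\theta q .
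\end{equation}

\paragraph{SAPD iterates as a Markov chain.} By \eqref{eq:dyn}, $\{\xi_k\}$ is a time-homogeneous Markov chain. We denote its kernel by $\cR$ and put $\xi_*=(x_*,y_*,0)$. The initial state is independent of the later samples and satisfies $D_0\triangleq\|\xi_0-\xi_*\|_p<\infty$.

\section{Bias Reduced SAPD}
Assumptions~\ref{as:f} and~\ref{as:n} hold throughout this section. Proofs not given here are in the appendix. We first bound the moments of the iterates.

\begin{proposition}\label{prop:mom}
For admissible $(h,b)$ and all $k\ge0$,
\[
\|\xi_k-\xi_*\|_p\le C\big(e^{-hk/4}D_0+\eps/M\big).
\]
\end{proposition}

Two trajectories driven by the same samples contract while they are near $\xi_*$. The drift inequality behind Proposition~\ref{prop:mom} shows that they are near $\xi_*$ on average. This replaces the minorization argument of \cite{CGA}, so no density is needed.

\begin{theorem}\label{thm:inv}
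For admissible $(h,b)$, the kernel $\cR$ has a unique invariant probability measure $\pi$, and $\int\|\xi-\xi_*\|^pd\pi\le(C\eps/M)^p$. The law of $\xi_k$ converges weakly to $\pi$, and
\[
\bar z^{(h,b)}\triangleq\lim_{k\to\infty}\E(x_k,y_k)=\int Z\xi\,d\pi .
\]
\end{theorem}

We can now state the main result. Let $J=\operatorname{diag}(I_{d_x},-I_{d_y})H$ and $\Gamma=\operatorname{diag}(\Gamma_x,\Gamma_y)$, where $\Gamma_\bullet$ is the covariance of $e^\bullet(z_*,\zeta)$.

\begin{theorem}\label{thm:main}
\emph{(i)} There are vectors $a_j(h)$, independent of $b$, with $\|a_j(h)\|\le C\nu^{2j}/M$, such that every admissible $(h,b)$ satisfies
\begin{equation}\label{eq:main}
\Big\|\bar z^{(h,b)}-z_*-\sum_{1\le j<s/2}a_j(h)\Big(\frac hb\Big)^j\Big\|\le\frac CM\,\eps^s .
\end{equation}
\emph{(ii)} There are vectors $\beta_j(b)$, independent of $h$, such that every admissible $(h,b)$ satisfies
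\begin{equation}\label{eq:main2}
\Big\|\bar z^{(h,b)}-z_*-\sum_{1\le j<s/2}\beta_j(b)h^j\Big\|\le\frac CM\,\eps^2\big(\kappa^2h+\eps^2\big)^{s/2-1}.
\end{equation}
The first of them is $\beta_1(b)=-\frac1{2b}H^{-1}\nabla^{(3)}f_*\Sigma$, where $J\Sigma+\Sigma J^\top=\Gamma$.
\end{theorem}

Since $h=(1-\theta)+\cO((1-\theta)^2)$, part (ii) with $s=3$ gives the expansion of Theorem~\ref{thm:old} without its two additional hypotheses on the noise.\footnote{The explicit coefficient in \cite{CGA} has $5\Gamma_y$ in place of $\Gamma_y$, because the error in $g_{k-1}$ is treated there as independent of $(x_k,y_k)$. When $g_{k-1}$ is reused, as in \eqref{eq:sapd}, the coefficient is the one above.} The right side of \eqref{eq:main2} contains $\kappa$, while that of \eqref{eq:main} does not. This difference determines which parameter one should extrapolate in.

An \emph{$m$-run scheme} consists of admissible pairs $(h_i,b_i)$ and real weights $w_i$, $1\le i\le m$, with $\sum_iw_i=1$. All of these may depend on $\kappa,M,\delta$. Its worst-case bias is
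\[
\cB\triangleq\sup\Big\|\sum_{i=1}^mw_i\bar z^{(h_i,b_i)}-z_*\Big\| ,
\]
where the supremum is over all problems, in any dimension, that satisfy Assumptions~\ref{as:f} and~\ref{as:n} with the given constants.

\begin{corollary}\label{cor:upper}
Let $m\ge2$ and $s=2m$, and suppose that the pairs below are admissible.

\emph{(i) Extrapolation in the stepsize.} If $(h_i,b_i)=(ih,b)$ and $w_i=(-1)^{i-1}\binom mi$, then
\[
\cB\le\frac CM\,\eps^2\min\{1,\kappa^2h+\eps^2\}^{m-1}.
\]

\emph{(ii) Extrapolation in the batch size.} If $(h_i,b_i)=(h,ib)$ and $w_i=\dfrac{(-1)^{m-i}\,i^m}{i!\,(m-i)!}$, then
\[
\cB\le\frac CM\,\eps^{2m}.
\]
\end{corollary}
\begin{proof}
The weights are the Lagrange weights for evaluation at $0$ from the nodes $i$ and $1/i$, respectively. They sum to $1$ and cancel the sums in \eqref{eq:main2} and \eqref{eq:main}, respectively. For the minimum in (i), note also that each run has bias at most $C\eps^2/M$ by \eqref{eq:main}.
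\end{proof}

For $m=2$ the second scheme is simply $2\bar z^{(h,2b)}-\bar z^{(h,b)}$. The next theorem shows that both bounds are sharp. It puts no restriction on the size of the weights.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $\lambda\ge1$. There is $\kappa_0=\kappa_0(m,\lambda)$ such that the following hold for all $\kappa\ge\kappa_0$ and every $m$-run scheme.

\emph{(i)} If $b_i=b$ and $h_i\in[h,\lambda h]$ for all $i$, then
\[
\cB\ge\frac cM\,\eps^2\min\{1,\kappa^2h+\eps^2\}^{m-1}.
\]

\emph{(ii)} For arbitrary stepsizes and batch sizes, with $\eps_i=\nu\sqrt{h_i/b_i}$,
\[
\cB\ge\frac cM\max\Big\{\prod_{i=1}^m\eps_i^2,\ \min_i\eps_i^s\Big\}.
\]
\end{theorem}

When $h\ge\kappa^{-2}$, part (i) says that extrapolation over a fixed number of comparable stepsizes has the same worst-case order $\eps^2/M$ as a single run. This includes the two-run method of \cite{CGA}. It does not contradict Theorem~\ref{thm:old}, where the problem is fixed and $h\to0$. Part (ii) shows that the exponent $2m$ in Corollary~\ref{cor:upper}(ii) is optimal however large $s$ is. It also shows that the remainder in \eqref{eq:main} is sharp in the worst case, since $\lceil s/2\rceil$ batch sizes cancel all the other terms.

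In practice, stationary means are replaced by time averages, and the runs can share their samples. At each iteration, draw $m$ batches of size $b$ for each partial gradient and label them modulo $m$. For $1\le i,l\le m$, run SAPD from $\xi_0$ with stepsize $h$ on the union of the batches $l+1,\dots,l+i$. Let $\tilde z^{i,l}$ be the average of $(x_k,y_{k+1})$ over $k_0\le k<k_0+K$ in this run. With the weights of Corollary~\ref{cor:upper}(ii), put
\[
\hat z\triangleq\frac1m\sum_{i,l=1}^mw_i\tilde z^{i,l}.
\]
The cost per iteration exceeds that of SAPD by a factor depending only on $m$.

\begin{theorem}\label{thm:avg}
Let $m\ge2$, $s=2m$ and $p\ge4m$. If $(h,b)$ is admissible and $k_0\ge\frac4h\log(1+MD_0/\eps)$, then for all $K\ge1$,
\[
\|\hat z-z_*\|_2\le\sqrt{\frac{\operatorname{tr}(H^{-1}\Gamma H^{-1})}{Kmb}}
+\frac{C\delta}{\sqrt{Kb}}\Big(\frac1{\sqrt{Kh}}+\eps\Big)+\frac CM\,\eps^{2m}.
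\]
\end{theorem}

The first term is the Polyak--Juditsky error \cite{PJ} for the $Kmb$ samples of each partial gradient used in the average. Fix $M,\delta,b,D_0$ and take $h=1/(8\kappa)$ with $\kappa$ large. Then the burn-in takes $\cO(\kappa\log\kappa)$ iterations, and the other two terms are $o(K^{-1/2})$ for $\kappa\ll K\ll\kappa^{2m}$. By comparison, the worst-case stationary bias of stepsize extrapolation exceeds $K^{-1/2}$ once $K\gg\kappa^2$.

\section{An Exactly Solvable Family}
The lower bounds come from problems whose bias can be computed exactly in the limit of large dimension. Take $M=1$ and $\delta=\nu$. The primal variable is $(x,x')\in\R^n\times\R$, the dual variable is $(y,y')\in\R^n\times\R$, and
\begin{equation}\label{eq:ex}
f=\|x\|^2+\sqrt S\ip{x,y}-\|y\|^2+x'^2-y'^2+U,\qquad U=\varphi(x'+y')\,\chi(\|y\|^2).
\end{equation}
A sample of the gradient with respect to $x$ has error $\nu n^{-1/2}$ times a vector of independent random signs. The other partial gradients are exact.

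Let $V(h,S)$ be the stationary variance of $y_k$ when SAPD is applied to the scalar problem $x^2+\sqrt Sxy-y^2$, with $\tau=\sigma=h$, additive primal noise of variance $1$ and no dual noise.

\begin{lemma}\label{lem:ex}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\kappa\ge3$ and $0\le S\le\kappa^2/4$. Let $\varphi,\chi$ be smooth and bounded, with $\varphi(0)=\chi(0)=0$ and $\varphi'(0)=1$. Suppose that the derivatives of $U$ of orders $2,\dots,s+1$ are bounded by $c_1$ for all $n$. Then \eqref{eq:ex} satisfies Assumptions~\ref{as:f} and~\ref{as:n} with $z_*=0$. For each admissible $(h,b)$, the $y'$-coordinate of $\bar z^{(h,b)}$ tends to
\[
\tfrac12\,\chi\big(\nu^2V(h,S)/b\big)\qquad\text{as }n\to\infty.
\]
\end{lemma}

The two players push $x'$ and $y'$ in opposite directions, so that $x'+y'$ stays near $0$. These coordinates therefore record the variance of $y$ without changing it.

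Formula \eqref{eq:V} in the appendix gives $V(h,S)\approx h/(8+2hS)$ for $1\ll S\ll h^{-2}$. The term $hS$ is the damping produced by the momentum step. It creates a pole near $h=-4/S$, which explains why an expansion in powers of $h$ is useful only for $h\lesssim\kappa^{-2}$. Changing the batch size rescales the variance and does not move the pole.

\section{Conclusion}
We expanded the stationary bias of SAPD to every order, uniformly in the condition number and the dimension, up to accelerated stepsizes. Matching lower bounds show that extrapolation over comparable stepsizes improves the order of the bias only in the non-accelerated regime. Extrapolation over batch sizes attains the optimal order and keeps the accelerated rate. The results concern unconstrained problems with $\eps\le\eps_0$, and we have not tracked how the constants grow with the order.

\section{Appendix}
Replacing $z$ by $M(z-z_*)$ and multiplying $f$ by $M^2$, we assume that $z_*=0$, $M=1$ and $\delta=\nu$. Note that $\kappa\ge1$, so $h\le1/8$. Let $H^x,H^y$ be the block rows of $H$, and let $N(z)=\nabla f(z)-Hz$ have blocks $N^x,N^y$. Define
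\begin{gather*}
P(x,v,u)=(x,v,0),\qquad E_xg=(-g,0,0),\qquad E_yg=(0,g,\theta g),\\
A_x=I+hE_xH^xZ,\qquad A_y=P+hE_yH^yZ,\qquad A=A_yA_x .
\end{gather*}
These maps have norm at most $C$. The iteration \eqref{eq:dyn} consists of the two \emph{half-steps}
\begin{equation}\label{eq:half}
\xi\mapsto A_\bullet\xi+hE_\bullet\big(N^\bullet(Z\xi)+\bar e^\bullet(Z\xi)\big),
\end{equation}
first with $\bullet=x$ and then with $\bullet=y$. Here $\bar e^\bullet$ is the average of $b$ fresh copies of $e^\bullet(\cdot,\zeta)$. We denote the kernels of the half-steps by $\cR_x$ and $\cR_y$. Assumption~\ref{as:f} and $h\kappa\le1/8$ give
\begin{equation}\label{eq:N}
\|N(z)-N(z')\|\le\min\{\|z\|+\|z'\|,\,1/h\}\,\|z-z'\| .
\end{equation}

We use the following standard inequality (cf.~\cite{Pin}) for random vectors $X,Y\in L^q$ with $q\ge2$ and $\E[Y\mid X]=0$:
\begin{equation}\label{eq:smooth}
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
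\end{equation}
Indeed, $F(t)=\E\|X+tY\|^q$ satisfies $F'(0)=0$ and, by H\"older's inequality, $F''\le q(q-1)F^{1-2/q}\|Y\|_q^2$. Hence $(F^{2/q})''\le2(q-1)\|Y\|_q^2$. Applying \eqref{eq:smooth} repeatedly to the $b$ samples of a batch, we get for fixed $z,z'$
\begin{equation}\label{eq:e}
h\|\bar e^\bullet(0)\|_p\le C\sqrt h\,\eps,\qquad
h\|\bar e^\bullet(z)-\bar e^\bullet(z')\|_p\le C\sqrt h\,\eps\|z-z'\| .
\end{equation}
By \eqref{eq:N} and \eqref{eq:e}, a half-step from a fixed $\xi$ has $L^p$ norm at most $C(\|\xi\|+\eps)$. Half-steps from $\xi$ and $\xi'$ with the same samples differ by at most $C\|\xi-\xi'\|$ in $L^p$.

\subsection{Proof of Proposition~\ref{prop:mom}}
For $\xi=(x,v,u)$ and $y=v+u$, define
\[
\eta=u-h\nabla_yf(x,y),\qquad\Phi(\xi)=\|x\|^2+\|v\|^2+4\|\eta\|^2 .
\]
Since $\|\eta-u\|\le\frac18(\|x\|+\|v\|+\|u\|)$, we have $c\|\xi\|^2\le\Phi(\xi)\le C\|\xi\|^2$ with absolute constants.

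\begin{lemma}\label{lem:lyap}
Let $0<h\le1/(8\kappa)$, and let $e_1,e_2$ be the errors of the primal and dual gradient estimates in \eqref{eq:dyn}. Then
\[
\Phi(\xi^+)\le(1-h)\Phi(\xi)+2h\big(\ip{e_2,y}-\ip{e_1,x}\big)+78h^2\big(\|e_1\|^2+\|e_2\|^2\big).
\]
\end{lemma}
\begin{proof}
Put $d=x^+-x$ and $Q=\|q-u\|$. Expanding the squares gives
\[
\|x^+\|^2=\|x\|^2+2\ip{d,x^+}-\|d\|^2,\qquad
\|v^+\|^2=\|v\|^2+2\ip{q,y}+Q^2-\|u\|^2 .
\]
Strong convexity and smoothness in $x$, and strong concavity in $y$, give
\begin{align*}
-\ip{\nabla_xf(x,y),x^+}&\le f(0,y)-f(x^+,y)-\tfrac12\|x\|^2+\tfrac\kappa2\|d\|^2,\\
\ip{\nabla_yf(x^+,y),y}&\le f(x^+,y)-f(x^+,0)-\tfrac12\|y\|^2 .
\end{align*}
Since $0$ is the saddle point, $f(0,y)-f(x^+,0)\le-\frac12\|y\|^2$. Also $-2h\ip{e_1,d}\le\frac18\|d\|^2+8h^2\|e_1\|^2$. Together these yield
\begin{multline}\label{eq:l1}
\|x^+\|^2+\|v^+\|^2\le(1-h)\|x\|^2+\|v\|^2-2h\|y\|^2-\tfrac34\|d\|^2-\|u\|^2+Q^2\\
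+2h\big(\ip{e_2,y}-\ip{e_1,x}\big)+8h^2\|e_1\|^2 .
\end{multline}
With $y^+=v^++u^+$, we have $y^+-y=\theta u+(1+\theta)(q-u)$ and
\begin{align*}
q-u&=-\eta+h\big(\nabla_yf(x^+,y)-\nabla_yf(x,y)\big)+he_2,\\
\eta^+&=-(1-\theta)q+h\big(\nabla_yf(x^+,y)-\nabla_yf(x^+,y^+)\big)+he_2 .
\end{align*}
As $1-\theta\le h\kappa\le\frac18$, it follows that
\[
Q\le\|\eta\|+\tfrac18\|d\|+h\|e_2\|,\qquad\|\eta^+\|\le\tfrac14\|u\|+\tfrac38Q+h\|e_2\|.
\]
The inequalities $(t+t')^2\le\frac98t^2+9t'^2$ and $(t+t')^2\le2t^2+2t'^2$ now give
\[
Q^2\le\tfrac98\|\eta\|^2+\tfrac9{32}\|d\|^2+18h^2\|e_2\|^2,\qquad
4\|\eta^+\|^2\le\tfrac9{16}\|u\|^2+\tfrac43Q^2+36h^2\|e_2\|^2 .
\]
Therefore $Q^2+4\|\eta^+\|^2\le\frac9{16}\|u\|^2+3\|\eta\|^2+\frac34\|d\|^2+78h^2\|e_2\|^2$. Combine this with \eqref{eq:l1}, and use $h\|v\|^2\le2h\|y\|^2+\frac14\|u\|^2$ and $3\le4(1-h)$.
\end{proof}

Let $\ell_k=\|\Phi(\xi_k)\|_{p/2}$. By \eqref{eq:e} and the bound on a half-step, the errors at iteration $k$ satisfy $h^2\|e_i\|_p^2\le Ch\eps^2(1+\ell_k)$. The middle term in Lemma~\ref{lem:lyap} has mean zero given $\xi_k$. Since $p/2\ge2$, inequality \eqref{eq:smooth} yields
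\[
\ell_{k+1}\le\big((1-h)^2\ell_k^2+Ch\eps^2\ell_k(1+\ell_k)\big)^{1/2}+Ch\eps^2(1+\ell_k)\le(1-h)\ell_k+Ch\eps^2(1+\ell_k).
\]
If $\eps_0$ is small enough, then
\begin{equation}\label{eq:drift}
\ell_{k+1}\le(1-h/2)\ell_k+Ch\eps^2 .
\end{equation}
Iterating proves the proposition. \qed

\medskip
The quadratic $\frac12\ip{z,Hz}$ also satisfies Assumption~\ref{as:f}. Its function $\Phi$ is the square of a Hilbert norm $\|\cdot\|_*$, and its noiseless iteration is $\xi\mapsto A\xi$. Lemma~\ref{lem:lyap} thus gives, with absolute constants,
\begin{equation}\label{eq:A}
c\|\xi\|\le\|\xi\|_*\le C\|\xi\|,\qquad\|A\xi\|_*^2\le(1-h)\|\xi\|_*^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:inv}}
The kernel is Feller, because \eqref{eq:half} is continuous in $\xi$ for each draw of the samples. By Proposition~\ref{prop:mom}, the Ces\`aro averages of the laws of $\xi_k$ started at $0$ are tight. Any weak limit $\pi$ is invariant, and $\int\|\xi\|^pd\pi\le(C\eps)^p$ by lower semicontinuity.

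To prove convergence we use contraction on average (cf.~\cite{DF}). Drive $\{\xi_k\}$ and a stationary chain $\{\xi_k'\}$ with the same samples, and let $\mathcal F_k$ be their joint filtration. Put $\Delta_k=\xi_k-\xi'_k$ and $r_k=\|\xi_k\|+\|\xi_k'\|+\eps$. By \eqref{eq:half},
\[
\Delta_{k+1}=A\Delta_k+X_k+Y_k,
\]
where $X_k$ collects the two terms containing differences of $N$, and $Y_k$ the two terms containing differences of $\bar e$.

Condition on $\mathcal F_k$. After the first half-step, both states have $L^4$ norm at most $Cr_k$, and their difference has $L^4$ norm at most $C\|\Delta_k\|$. By \eqref{eq:N} and \eqref{eq:e}, the conditional $L^2$ norms of $X_k$ and $Y_k$ are at most $Chr_k\|\Delta_k\|$ and $C\sqrt h\,\eps\|\Delta_k\|$, respectively. Moreover $\E[Y_k\mid\mathcal F_k]=0$. Using \eqref{eq:A}, we obtain
\[
\E[\|\Delta_{k+1}\|_*\mid\mathcal F_k]\le\big(\sqrt{1-h+Ch\eps^2}+Chr_k\big)\|\Delta_k\|_*\le e^{-h/2+Chr_k}\|\Delta_k\|_* .
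\]
Hence $\|\Delta_n\|_*\exp(nh/2-Ch\sum_{k<n}r_k)$ is a nonnegative supermartingale. In particular it is almost surely bounded.

Applied to a deterministic state, \eqref{eq:drift} gives $\cR\Phi\le(1-h/2)\Phi+Ch\eps^2$. Summing along the chain,
\[
\frac h2\sum_{k<n}\Phi(\xi_k)\le\Phi(\xi_0)+Cnh\eps^2+\sum_{k<n}\big(\Phi(\xi_{k+1})-\cR\Phi(\xi_k)\big).
\]
The last sum is a martingale whose increments are bounded in $L^2$, since $p\ge4$. It is therefore $o(n)$ almost surely. The same holds for $\{\xi'_k\}$, so the Cauchy--Schwarz inequality gives $\limsup_nn^{-1}\sum_{k<n}r_k\le C\eps$ almost surely. For $\eps_0$ small enough, we conclude that $\Delta_n\to0$ almost surely.

Thus the law of $\xi_k$ converges weakly to $\pi$. This holds for every deterministic starting point, so $\pi$ is the only invariant probability measure. Proposition~\ref{prop:mom} gives uniform integrability, and hence $\E(x_k,y_{k+1})=\E Z\xi_k\to\int Z\xi\,d\pi$. \qed

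\subsection{Proof of Theorem~\ref{thm:main}}
Let $\cH_n$ be the space of homogeneous polynomials of degree $n$ in $\xi$ with values in $\R^{d_x+d_y}$. We identify $\phi\in\cH_n$ with its symmetric $n$-linear form and use the operator norm of that form. When $h$ is complex, we put $\theta=1/(1+h)$ and complexify all spaces. This changes the norm of a real $n$-linear form by a factor of at most $2^n$. Define
\[
W(\xi)=(\|\xi\|+\eps)^s,\qquad
I_n=\{(l,j)\in\mathbb Z_{\ge0}^2:\ n\le l+2j<s,\ (l,j)\ne(n,0)\}.
\]
We first describe how $\cR$ acts on polynomials.

\begin{lemma}\label{lem:step}
For $1\le n<s$ and $(l,j)\in I_n$, there are linear maps $B^n_{l,j}:\cH_n\to\cH_l$ that do not depend on $b$, are polynomial in $(h,\theta)$, and have norm at most $C$ for all complex $|h|\le1/(8\kappa)$. For admissible $(h,b)$ and $\phi\in\cH_n$, they satisfy
\begin{equation}\label{eq:step}
\Big\|\cR\phi(\xi)-\phi(A\xi)-h\sum_{(l,j)\in I_n}\eps^{2j}(B^n_{l,j}\phi)(\xi)\Big\|\le Ch\|\phi\|W(\xi)\qquad\text{for all }\xi .
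\end{equation}
\end{lemma}
\begin{proof}
Let $\|\phi\|=1$. We first prove the statement for one half-step, with $\cR_\bullet,A_\bullet$ in place of $\cR,A$.

Insert \eqref{eq:half} into $\phi$ and expand by multilinearity. Consider a term with $i$ factors $N^\bullet$ and $t$ factors $\bar e^\bullet$, where $1\le i+t\le n$. Expand each $\bar e^\bullet$ into its $b$ samples, and group the index tuples by the partition of $\{1,\dots,t\}$ that they induce. A partition with a singleton block has expectation zero. Any other partition has $k\le t/2$ blocks and carries the weight $b^{-t}b(b-1)\cdots(b-k+1)$. This formula is also correct for $b<k$. For $t\ge2$, the weight is a linear combination of powers $b^{-j}$ with $t/2\le j\le t-1$.

It follows that $\cR_\bullet\phi-\phi\circ A_\bullet$ is a finite linear combination, with coefficients depending only on $n$, of functions $h\eps^{2j}F$, where
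\[
F(\xi)=h^{i+t-1-j}\nu^{-2j}\,\E\,\phi\big[(A_\bullet\xi)^{\otimes(n-i-t)},(E_\bullet N^\bullet(Z\xi))^{\otimes i},E_\bullet e^{(1)}(Z\xi),\dots,E_\bullet e^{(t)}(Z\xi)\big].
\]
Here either $t=j=0$ and $i\ge1$, or $t\ge2$ and $t/2\le j\le t-1$. The fields $e^{(1)},\dots,e^{(t)}$ are copies of $e^\bullet(\cdot,\zeta)$, equal within a block and independent across blocks. The function $F$ does not depend on $b$, and its exponent of $h$ is at least $\max\{i-1,0\}$. By H\"older's inequality, the product of the $t$ envelopes $\Lambda$ has expectation at most $\nu^t\le\nu^{2j}$. We obtain three properties.
\begin{enumerate}
\item[(a)] On the unit ball $\|F\|\le C$. If $2j<s$, the derivatives of $F$ up to order $s-2j$ are also bounded by $C$ there. Indeed, $N$ and its first $s$ derivatives are bounded on this set, since $N(0)=0$ and $DN(0)=0$. Noise factors occur only when $j\ge1$, so at most $s-2$ of their derivatives are needed.
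\item[(b)] $F$ vanishes to order at least $n+i-t$ at $0$, since $\|N(z)\|\le\|z\|^2$.
\item[(c)] If $\|\xi\|\ge1$, then $\|F(\xi)\|\le C\|\xi\|^{n+1}\le C\|\xi\|^s$. To see this, bound one factor $N$, if there is one, by $C\|\xi\|^2$, and the other factors $N$ by $C\|\xi\|/h$, using \eqref{eq:N}.
\end{enumerate}
If $2j\ge s$, then (a) and (c) give $\eps^{2j}\|F\|\le CW$. If $2j<s$, let $T$ be the sum of the Taylor terms of $F$ at $0$ of degrees $l<s-2j$. Then $\eps^{2j}\|F-T\|\le CW$, by Taylor's theorem inside the unit ball and by (a) and (c) outside it. By (b), a nonzero term of $T$ has $l+2j\ge n+i$. Since $j=0$ forces $i\ge1$, we have $(l,j)\in I_n$.

Each Taylor term is built from $\phi$, $A_\bullet$, $E_\bullet$, a nonnegative power of $h$, and derivatives of $N\circ Z$ and $e^\bullet\circ Z$ at $0$. It is therefore polynomial in $(h,\theta)$ and bounded by $C$ for complex $|h|\le1/(8\kappa)$. This proves the statement for a half-step.

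Finally, $\cR\phi=\cR_x(\cR_y\phi)$. Expand $\cR_y\phi$, and apply the expansion of $\cR_x$ to each nonconstant polynomial that appears. The remainder is controlled by $\cR_xW\le CW$, which holds because $p\ge s$. A term produced by two corrections has an additional factor $h$ and an index $(l',j+j')$, where $(l,j)\in I_n$ and $(l',j')\in I_l$. If $l'+2(j+j')<s$, this index lies in $I_n$. Otherwise $\eps^{2(j+j')}\|\xi\|^{l'}\le W(\xi)$, and the term joins the remainder.
\end{proof}

Next we solve the Poisson equation of the linearized recursion.

\begin{lemma}\label{lem:res}
Let $1\le n<s$, let $\mathcal A\phi=\phi\circ A$ on $\cH_n$, and put $G_n=h(I-\mathcal A)^{-1}$. This operator exists and satisfies $\|G_n\|\le C$ for $0<h\le1/(8\kappa)$. It extends holomorphically to the disc $|h|<c\kappa^{-2}$ with the same bound, and
\begin{equation}\label{eq:G0}
(G_n\phi)(x,v,u)\big|_{h=0}=\int_0^\infty\phi\big(e^{-tJ}(x,v),0\big)\,dt .
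\end{equation}
\end{lemma}
\begin{proof}
For real $h$ we have $G_n\phi=h\sum_{k\ge0}\phi\circ A^k$. By \eqref{eq:A}, $\|G_n\|\le Ch\sum_k(1-h)^{nk/2}\le C$.

For complex $h$, split $\cH_n$ by the projection $\Pi\phi=\phi\circ P$, which has norm $1$. Its range consists of the polynomials in $(x,v)$. On this range define $\mathcal J\phi(z)=D\phi(z)Jz$. Since $J+J^\top\succeq2I$, we have $\|e^{-tJ}\|\le e^{-t}$. Hence $\mathcal J^{-1}\phi=\int_0^\infty\phi\circ e^{-tJ}dt$ and $\|\mathcal J^{-1}\|\le1$.

By the definition of $A$,
\[
A=P+\cO(|h|\kappa),\qquad PAP=\operatorname{diag}(I-hJ,0)+\cO(|h|^2\kappa^2).
\]
As $\Pi\mathcal A\Pi\phi=\phi\circ(PAP)$, the block form of $I-\mathcal A$ on $\operatorname{ran}\Pi\oplus\ker\Pi$ is
\[
\begin{bmatrix}h\mathcal J+\cO(|h|^2\kappa^2)&\cO(|h|\kappa)\\\cO(|h|\kappa)&I+\cO(|h|\kappa)\end{bmatrix}.
\]
Let $0<|h|<c\kappa^{-2}$ with $c$ small. The lower right block is invertible, and its Schur complement $h(\mathcal J+\cO(|h|\kappa^2))$ has an inverse of norm at most $2/|h|$. Block inversion gives $G_n=\mathcal J^{-1}\Pi+\cO(|h|\kappa^2)$. So $G_n$ is holomorphic and bounded on the punctured disc, and it extends to $h=0$ with the value \eqref{eq:G0}.
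\end{proof}

\paragraph{Proof of part (i).} For $l+2j<s$, define $\phi_{l,j}\in\cH_l$, and $\psi_{l,j}\in\cH_l$ when $l\ge1$, by
\begin{equation}\label{eq:rec}
\phi_{l,j}=\mathbf 1_{\{(l,j)=(1,0)\}}Z+\sum_{\substack{n\ge1,\ 0\le i\le j\\(l,j-i)\in I_n}}B^n_{l,j-i}\psi_{n,i},\qquad\psi_{l,j}=G_l\phi_{l,j}.
\end{equation}
Every term of the sum has $n+2i\le l+2j<s$. It also has either $i<j$, or $i=j$ and $n<l$. So \eqref{eq:rec} is a finite recursion in the lexicographic order of $(j,l)$, and $\phi_{0,0}=0$. By Lemmas~\ref{lem:step} and~\ref{lem:res}, all these polynomials are independent of $b$ and have norm at most $C$ for $0<h\le1/(8\kappa)$. They are also holomorphic in $h$ and bounded by $C$ on $|h|<c\kappa^{-2}$.

Put
\[
\psi=\sum_{n\ge1,\ n+2i<s}\eps^{2i}\psi_{n,i},\qquad\bar a=\sum_{1\le j<s/2}\eps^{2j}\phi_{0,j}.
\]
By the definition of $G_n$, we have $\psi_{n,i}-\psi_{n,i}\circ A=h\phi_{n,i}$. Apply \eqref{eq:step} to each $\psi_{n,i}$. A resulting term of degree $l$ with factor $\eps^{2j}$ is $\cO(W)$ if $l+2j\ge s$. The remaining terms are exactly the sums in \eqref{eq:rec}. Therefore
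\begin{equation}\label{eq:poisson}
\frac{\psi-\cR\psi}h=\sum_{\substack{l\ge1\\l+2j<s}}\eps^{2j}\phi_{l,j}-\Big(\sum_{\substack{l\ge0\\l+2j<s}}\eps^{2j}\phi_{l,j}-Z\Big)+\cO(W)=Z-\bar a+\cO(W).
\end{equation}
Integrate against $\pi$. The left side has integral zero, and $\int Wd\pi\le C\eps^s$ by Theorem~\ref{thm:inv}. This proves \eqref{eq:main} with $a_j(h)=\nu^{2j}\phi_{0,j}$.

\paragraph{Proof of part (ii).} By Cauchy's estimates, the coefficient of $h^i$ in the Taylor series of $\phi_{0,j}$ has norm at most $C\kappa^{2i}$ for $i\le s$. Let $T_j$ be the sum of the terms with $i<s/2-j$. We claim that
\[
\|\phi_{0,j}(h)-T_j(h)\|\le C(\kappa^2h)^{s/2-j}\qquad\text{for }0<h\le1/(8\kappa).
\]
If $h$ is at most half the radius of the disc, this follows from Cauchy's estimate for the remainder. Otherwise $\kappa^2h$ is bounded below, and $\phi_{0,j}(h)$ and each term of $T_j(h)$ satisfy the bound separately. Now define $\beta_j(b)$ by the identity $\sum_j\beta_j(b)h^j=\sum_j(\nu^2h/b)^jT_j(h)$. By part (i), the left side of \eqref{eq:main2} is at most
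\[
C\eps^s+C\sum_{1\le j<s/2}\eps^{2j}(\kappa^2h)^{s/2-j}\le C\eps^2(\kappa^2h+\eps^2)^{s/2-1}.
\]

It remains to compute $\beta_1(b)=\nu^2\phi_{0,1}(0)/b$. At $h=0$ we have $A_x=I$ and $A_y=P$, and the terms with two corrections in Lemma~\ref{lem:step} vanish. By \eqref{eq:G0}, $\psi_{1,0}(\xi)=J^{-1}(x,v)$. The terms with $(i,t)=(1,0)$ in that lemma give
\[
\phi_{2,0}(\xi)=-\tfrac12H^{-1}\nabla^{(3)}f_*(Z\xi)^{\otimes2}.
\]
Also $B^1_{0,1}=0$ at $h=0$, and the terms with $(i,t)=(0,2)$ give
\[
\nu^2\phi_{0,1}=\E\psi_{2,0}(E_xe^x(0,\zeta))+\E\psi_{2,0}(E_ye^y(0,\zeta))
=-\tfrac12H^{-1}\nabla^{(3)}f_*\int_0^\infty e^{-tJ}\Gamma e^{-tJ^\top}dt .
\]
The integral equals $\Sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:ex}}
The Hessian of $U$ has norm at most $1$. So $f$ is $1$-strongly convex and $1$-strongly concave, and its Hessian blocks have norm at most $\max\{3,\kappa/2+1\}\le\kappa$. Also $\nabla f(0)=0$, and Assumption~\ref{as:n} holds with $\Lambda=\nu$.

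Put $\varrho=\frac12\chi(\nu^2V(h,S)/b)$. We define a comparison process $\xi_k^\sharp$ driven by the same samples as SAPD. In the coordinates belonging to $x$ and $y$, it is the stationary SAPD process for $U=0$. Its $x'$-coordinate is $-\varrho$, and the pair $(v,u)$ belonging to $y'$ is $(\varrho,0)$.

At $Z\xi^\sharp_k$ we have $x'+y'=0$. So the gradient of $U$ with respect to $(x,y)$ vanishes there, and
\[
\partial_{x'}f=\partial_{y'}f=\chi(\|y\|^2)-2\varrho\triangleq\Xi_k .
\]
The first half-step moves $x'$ by $-h\Xi_k$, which changes the dual gradient by at most $h|\Xi_k|$. Hence one SAPD iteration for $f$ sends $\xi^\sharp_k$ to within $Ch|\Xi_k|$ of $\xi^\sharp_{k+1}$.

The Hessian of $U$ vanishes at $0$, so $N=\nabla U$. For fixed samples, the iteration map is therefore the sum of $A$ and a map with Lipschitz constant at most $Cc_1h$. If $c_1$ is small, \eqref{eq:A} gives
\[
\|\xi_{k+1}-\xi^\sharp_{k+1}\|_*\le(1-h/4)\|\xi_k-\xi_k^\sharp\|_*+Ch|\Xi_k| .
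\]
Thus the $y'$-coordinate of $\bar z^{(h,b)}$ is within $C\E|\Xi_0|$ of $\varrho$. In the comparison process, $\|y\|^2$ is the average of $n$ independent variables with mean $\nu^2V(h,S)/b$, whose common law does not depend on $n$. Since $\chi$ is bounded and continuous, the law of large numbers gives $\E|\Xi_0|\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first compute $V$. Let $\omega$ denote the forward shift in time, and let $e$ be the primal noise. The scalar recursion is
\[
(\omega-1+2h)x=-h\sqrt S\,\omega y-he,\qquad\omega(\omega-1)y=h((1+\theta)\omega-\theta)(\sqrt Sx-2y).
\]
Eliminating $x$ gives $\mathsf p(\omega)y=-h^2\sqrt S((1+\theta)\omega-\theta)e$. Here $\mathsf p(\omega)=\omega^3+\alpha_1\omega^2+\alpha_2\omega+\alpha_3$, with
\begin{gather*}
\alpha_1=(1+\theta)(2h+h^2S)-2+2h,\qquad\alpha_3=2h\theta(1-2h),\\
\alpha_2=(1-2h)\big(1-2h(1+\theta)\big)-\theta(2h+h^2S).
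\end{gather*}
This is the characteristic polynomial of $A$, so its roots lie in the open unit disc by \eqref{eq:A}. We have
\begin{gather*}
\mathsf p(1)=h^2(4+S),\qquad-\mathsf p(-1)=4(1-h)\big(1-h(1+2\theta)\big)-h^2S(1+2\theta),\\
\Theta\triangleq1-\alpha_2+\alpha_1\alpha_3-\alpha_3^2=4h+h^2S+\cO(|h|^2+|h|^3S).
\end{gather*}
Let $\gamma_0,\gamma_1$ be the autocovariances at lags $0$ and $1$ of the stationary solution of $\mathsf p(\omega)X=e$. Solving the Yule--Walker equations gives
\[
\gamma_0+\gamma_1=\frac{1+\alpha_3}{\mathsf p(1)\Theta},\qquad\gamma_0-\gamma_1=\frac{1-\alpha_3}{-\mathsf p(-1)\Theta}.
\]
The variance of $(1+\theta)X_{k+1}-\theta X_k$ is $\frac12(\gamma_0+\gamma_1)+\frac12(1+2\theta)^2(\gamma_0-\gamma_1)$. Consequently,
\begin{equation}\label{eq:V}
\frac{V(h,S)}h=\frac h{2\Theta}\left(\frac{S(1+\alpha_3)}{4+S}+\frac{h^2S(1+2\theta)^2(1-\alpha_3)}{-\mathsf p(-1)}\right).
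\end{equation}

Fix a smooth function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The derivatives of $y\mapsto\|y\|^2$ are bounded on $\{\|y\|^2\le2\}$ independently of $n$. By the chain rule, each choice of $\varphi,\chi$ below therefore satisfies the hypotheses of Lemma~\ref{lem:ex} if the constant $c_2>0$ is small enough.

\paragraph{Proof of part (ii).} Take $S=1$. By \eqref{eq:V}, $V(h,1)/h\to1/40$ as $h\to0$. Since $h_i\le1/(8\kappa_0)$, for large $\kappa_0$ we have
\[
r_i\triangleq\nu^2V(h_i,1)/b_i\in[\eps_i^2/80,\,1].
\]
First choose
\[
\varphi=\sin,\qquad\chi(r)=c_2\chi_0(r)\Big(\prod_ir_i-\prod_i(r_i-r)\Big).
\]
Then $\chi(r_i)=c_2\prod_lr_l$ for every $i$. The weights sum to $1$, so Lemma~\ref{lem:ex} gives $\cB\ge\frac{c_2}2\prod_ir_i$.

Next put $\epsilon=\min_i\sqrt{r_i}$ and choose
\[
\varphi(t)=\epsilon\sin(t/\epsilon),\qquad\chi(r)=c_2\epsilon^s\big(1-\chi_0(2r/\epsilon^2)\big).
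\]
The derivative of $U$ of order $k\le s+1$ is bounded by $Cc_2\epsilon^{s+1-k}$, and $\chi(r_i)=c_2\epsilon^s$ for every $i$. Hence $\cB\ge\frac{c_2}2\epsilon^s$.

\paragraph{Proof of part (i).} Put $R=\min\{\kappa^2,1/h\}$, so that $R\ge\kappa_0$ and $hR\le1$. Let $t_i=h_iR\in[hR,\lambda]$. For $1\le l\le m$, define
\[
\rho_l=\frac l{4m},\qquad S_l=\rho_lR\le\frac{\kappa^2}4,\qquad\Psi_l(t)=\frac{V(t/R,S_l)}{t/R},
\]
where $\Psi_l$ is extended to complex $t$ by the rational formula \eqref{eq:V}. As $R\to\infty$, that formula shows that
\[
\Psi_l(t)\to\frac1{2(4+\rho_lt)}
\]
uniformly on a complex neighborhood of $[0,\lambda]$. The derivatives thus converge uniformly on $[0,\lambda]$.

Consider the matrix of divided differences $(\Psi_l[t_1,\dots,t_i])_{1\le i,l\le m}$, with repeated nodes allowed. For the limiting functions it is invertible at every point of $[0,\lambda]^m$. Indeed, a nontrivial combination of them is a nonzero rational function whose numerator has degree at most $m-1$, so it cannot have $m$ zeros counted with multiplicity. By compactness and uniform convergence, the matrix for $\Psi_1,\dots,\Psi_m$ has an inverse of norm at most $C$ when $\kappa_0$ is large.

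The divided difference of $1/t$ at $t_1,\dots,t_i$ has absolute value $(t_1\cdots t_i)^{-1}\le(hR)^{-m}$. So there are numbers $d_l$ with $|d_l|\le C(hR)^{-m}$ and $\sum_ld_l\Psi_l(t_i)=1/t_i$ for every $i$. Equivalently, $\sum_ld_lV(h_i,S_l)=1/R$ for every $i$. Multiply by $w_i$ and sum over $i$. It follows that for some $l$,
\[
\Big|\sum_iw_iV(h_i,S_l)\Big|\ge\frac{c(hR)^m}R=ch\min\{1,\kappa^2h\}^{m-1}.
\]
For large $\kappa_0$ we also have $\Psi_l(t_i)\le1$, so $\nu^2V(h_i,S_l)/b\le\eps_i^2\le1$. Lemma~\ref{lem:ex} with $S=S_l$, $\varphi=\sin$ and $\chi(r)=c_2r\chi_0(r)$ now gives
\[
\cB\ge c\,\eps^2\min\{1,\kappa^2h\}^{m-1}.
\]
Part (ii) gives $\cB\ge c\,\eps^{2m}$. The larger of these two bounds proves part (i). \qed

\subsection{Proof of Theorem~\ref{thm:avg}}
Consider one run, with batch size $ib$. Its parameter $\eps/\sqrt i$ is comparable to $\eps$, and Proposition~\ref{prop:mom} gives $\|\xi_k\|_p\le C\eps$ for $k\ge k_0$. Take $\psi$ and $\bar a$ for this batch size, and put $\mathcal M_k=\psi(\xi_{k+1})-\cR\psi(\xi_k)$. Summing \eqref{eq:poisson} over $k_0\le k<k_0+K$ gives
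\begin{equation}\label{eq:sum}
\frac1K\sum_kZ\xi_k=\bar a+\frac{\psi(\xi_{k_0})-\psi(\xi_{k_0+K})}{Kh}+\frac1{Kh}\sum_k\mathcal M_k+\frac1K\sum_k\cO(W(\xi_k)).
\end{equation}
Since $p\ge2s$, the second and fourth terms have $L^2$ norms at most $C\eps/(Kh)$ and $C\eps^s$.

To identify the martingale term, let $H_{yx}$ be the lower left block of $H$. Direct substitution shows that the solution of $\psi_{1,0}-\psi_{1,0}\circ A=hZ$ is
\[
\psi_{1,0}(x,v,u)=J^{-1}(x,\,v-hH_{yx}x).
\]
In particular, for all vectors $g,g'$,
\begin{equation}\label{eq:lin}
\psi_{1,0}(A_yE_xg+E_yg')=J^{-1}(-g,g')=-H^{-1}(g,g').
\end{equation}
Let $\xi^\circ_{k+1}$ be the result of a noiseless iteration from $\xi_k$. Let $\bar e_k=(\bar e^x_k,\bar e^y_k)$ be the batch errors of iteration $k$, evaluated at $z=0$. By \eqref{eq:half}, \eqref{eq:N} and \eqref{eq:e},
\[
\|\xi_{k+1}-\xi^\circ_{k+1}\|_p\le C\sqrt h\,\eps,\qquad
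\big\|\xi_{k+1}-\xi^\circ_{k+1}-h(A_yE_x\bar e^x_k+E_y\bar e^y_k)\big\|_2\le C\sqrt h\,\eps^2 .
\]
The derivative of $\psi-\psi_{1,0}$ at $\xi$ has norm at most $C(\eps+\|\xi\|+\|\xi\|^{s-2})$. H\"older's inequality and \eqref{eq:lin} therefore give
\[
\|\psi(\xi_{k+1})-\psi(\xi^\circ_{k+1})+hH^{-1}\bar e_k\|_2\le C\sqrt h\,\eps^2 .
\]
Subtracting the conditional mean given the past does not increase this norm. So $\mathcal M_k+hH^{-1}\bar e_k$ is a martingale difference with $L^2$ norm at most $C\sqrt h\,\eps^2$. By orthogonality, \eqref{eq:sum} becomes
\[
\Big\|\tilde z^{i,l}-\sum_{j=1}^{m-1}a_j(h)\Big(\frac h{ib}\Big)^j+\frac1K\sum_kH^{-1}\bar e_k\Big\|_2\le C\Big(\frac\eps{Kh}+\frac{\eps^2}{\sqrt{Kh}}+\eps^{2m}\Big).
\]
For each $i$, averaging over $l$ replaces $\bar e_k$ by the mean error of all $mb$ samples of iteration $k$. This mean does not depend on $i$. The weights $w_i$ then cancel the sum over $j$ and leave the noise term unchanged. That term has covariance $H^{-1}\Gamma H^{-1}/(Kmb)$. Since $\eps/\sqrt{Kh}=\delta/\sqrt{Kb}$ when $M=1$, the triangle inequality completes the proof. \qed

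\end{document}
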